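# Spectral embedding of multiplex Poisson networks with coarse or missing timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for continuous-time networks take the event times as given, although logs often round or omit them. We ask how accurate a clock is needed to estimate the static latent positions of a multiplex inhomogeneous Poisson process dot product graph, when each node records the order of its own events. We determine the minimax two-to-infinity error up to constants, as a function of the size and sparsity of the network, the time scale of its dynamics and the resolution of the clock. The rate is attained, without smoothness assumptions, by embedding a matrix that counts which destination follows which. In a dense network with $N$ nodes, a fixed number of layers and time scale $1/M$, timestamps do not improve the rate while $M\le N$. Up to logarithmic factors, which we also determine, consistent estimation is possible until $M=N^{5/4}$ with no clock, until $M=N^{3/2}$ with ticks of length $2/M$, and until $M=N^2$ with ticks of length $1/M$. In the first two cases, no estimator based on histograms is uniformly consistent.

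***Keywords —*** continuous-time networks, event order, minimax rates, multiplex networks, spectral embedding.

## 1 Introduction

Interaction data are commonly stored as a stream of events, each with a sender, a recipient, a type and a time. The time is often the least reliable of these fields. It may be rounded to the day, removed for privacy, or read from clocks that were never synchronised. The order in which each participant saw its own events often survives all three.

Corneck et al. (2026) model such data by the multiplex inhomogeneous Poisson process dot product graph (MIPP-DPG). Each edge intensity is the inner product of a dynamic position of the sender and a static, layer-specific position of the recipient. They embed a histogram with $M$ bins, and assume that the bin averages of the dynamic positions have a non-degenerate second moment. Thus $M$ plays two roles: it is the resolution at which all latent dimensions become visible, and it is the resolution at which the data are read.

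In this work, we separate these roles. We keep the assumption at resolution $M$, but observe the network through a clock with $B$ ticks. When $B<M$, a latent dimension can average to zero over every tick and vanish from all available histograms. We show that the order of events still reveals it, and we find the best possible error.

The estimator, *successor spectral embedding*, uses only the senders' ordered lists of destinations. It rests on an identity showing that the expected successor matrix has the correct column space and is positive semidefinite, however irregular the trajectories are. The matching lower bound holds even if every node also records the order of its incoming events. With no timestamps at all, the estimator improves the bound of Corneck et al. (2026) for the static positions from $(M/N)^{1/2}\log^{3/2}N$ to $(\log N/N)^{1/2}$, under their assumptions.

Section 2 defines the observation schemes and the estimator. Section 3 states the results, and Section 4 discusses two examples. All proofs are in the appendices.

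### 1.1 Background and related literature

The closest work is Corneck et al. (2026), which builds on the doubly unfolded embedding of Baum et al. (2024) and on intensity profile projection (Modell et al., 2023). The guarantees in these papers concern snapshots or binned counts. Likelihood methods for continuous latent trajectories avoid bins but use the event times (Rastelli and Corneli, 2023; Jian et al., 2026). Butts (2008) gives a likelihood for relational events of which only the network-wide order is known. Zheng and Lu (2026) compare counts, order and timestamps for a different task, the estimation of elapsed time.

With a sufficiently fine clock, our problem resembles subspace estimation from a long matrix. Cai et al. (2021) obtain two-to-infinity bounds for that problem which are optimal up to logarithms, and Ke and Wang (2024) treat topic models with short documents. Our rate for $B\ge M$ is a Poisson counterpart of the rate of Cai et al. (2021), and we do not claim its polynomial order as new. The main contribution concerns $B<M$, where the expected count matrix can lose rank. We know of no earlier rates in that regime.

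Several ingredients have precedents. Matrices of consecutive symbols are used to learn hidden Markov models (Hsu et al., 2012; Huang et al., 2018), and the correlation coefficient of Chatterjee (2021) compares consecutive observations. Shapiro and Silverman (1960) showed that Poisson sampling of a stationary signal is free of aliasing. Chang et al. (2017) use the words generated by a Poisson process to recover a monotone path from its signature. The last two results explain why order can identify fast dynamics, and our Proposition 1 is a quantitative statement of that kind. Our perturbation argument adapts the leave-one-out method (Abbe et al., 2020) to overlapping pairs of events.

### 1.2 Matrix and norm notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1_j$ be the $j$-th standard basis vector of $\mathbb R^n$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and its leading eigenvectors follow this order.

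### 1.3 Probabilistic asymptotic notation

The dimension $d$ and the constant $\kappa$ in Assumption 1 are fixed. All other parameters may vary with $N$. The symbols $c$ and $C$ denote positive constants depending only on $(d,\kappa)$, and results are stated for $N\ge N_0(d,\kappa)$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

## 2 Multiplex dot product graphs observed through a clock

Consider $N$ nodes and $L$ layers. A *destination* is a node together with a layer. We index the $n=NL$ destinations by $j$, and write $\nu(j)$ for the node of destination $j$. Events from sender $i$ to destination $j$ form independent Poisson processes on $(0,1]$ with intensities

$$
\lambda_{ij}(t)=\rho\,X_i(t)^\top Y_j\ge0 .
$$

The positions $X_i(t),Y_j\in\mathbb R^d$ are deterministic, and $\boldsymbol Y\in\mathbb R^{n\times d}$ has rows $Y_j^\top$. The factor $\rho\in(0,1]$ controls sparsity, and $\rho=1$ gives the model of Corneck et al. (2026). We put

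$$
D=N\rho,\qquad \Delta=n\rho ,
$$

which are the scales of the number of events per destination and per sender.

### 2.1 Defining the observation schemes

A clock with $B$ ticks divides $(0,1]$ into $B$ equal intervals and reports the interval containing each event. The case $B=1$ means that there are no timestamps. We consider three increasingly informative data sets.

* **Counts.** The number of events for each sender, destination and tick.
* **Outgoing logs.** For each sender and tick, the *word* $(j_1,\dots,j_k)$ listing the destinations in order of occurrence.
* **Full logs.** For each node, the ordered list of all events that it sends or receives, with their senders, destinations and ticks.

Full logs determine the happened-before relation of Lamport (1978) among the events. Exact timestamps are denoted by $B=\infty$.

### 2.2 A spectral estimation procedure for ordered events

**Definition 1** (Successor spectral embedding, SSE). Given outgoing logs with $B$ ticks, discard all words with fewer than $k_0$ letters. Let $\mathcal P$ be the set of unordered pairs of events that are adjacent in a remaining word, and let $J_e$ be the destination of event $e$. The successor matrix is

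$$
\boldsymbol S=\sum_{\{e,e'\}\in\mathcal P}\big(\mathbf 1_{J_e}\mathbf 1_{J_{e'}}^\top+\mathbf 1_{J_{e'}}\mathbf 1_{J_e}^\top\big).
$$

If $\hat{\boldsymbol U}$ contains its $d$ leading orthonormal eigenvectors, we set $\hat{\boldsymbol Y}=n^{1/2}\hat{\boldsymbol U}$ and write $\hat{\boldsymbol Y}=\mathrm{SSE}(B,k_0)$.

The matrix $\boldsymbol S$ is built in one pass through the logs. For a coarse clock we take $k_0=3$. The expected contribution of two-letter words depends only on averages over ticks, so these words add noise but no signal in a direction that averages to zero. When ticks are short, they account for most of the adjacent pairs.

## 3 Theoretical results

The positions are identifiable only up to an invertible linear map, so we use the loss

$$
\operatorname{err}(\hat{\boldsymbol Y},\boldsymbol Y)=\inf_{\boldsymbol W\in\mathrm{GL}(d)}\|\hat{\boldsymbol Y}\boldsymbol W-\boldsymbol Y\|_{2,\infty},\qquad \hat{\boldsymbol Y}\in\mathbb R^{n\times d}.
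$$

Let $\tilde X_{im}$ be the average of $X_i$ over the bin $((m-1)/M,m/M]$.

**Assumption 1.** For a constant $\kappa\ge1$:

i. (Boundedness) Each $X_i$ is measurable, and $\|X_i(t)\|,\|Y_j\|\le\kappa$ for all $i,j,t$.

ii. (Non-degeneracy at resolution $M$)

$$
\frac1{NM}\sum_{i,m}\tilde X_{im}\tilde X_{im}^\top\succeq\kappa^{-1}\boldsymbol I_d,\qquad \boldsymbol Q_Y:=\frac1n\boldsymbol Y^\top\boldsymbol Y\succeq\kappa^{-1}\boldsymbol I_d .
$$

Write $\Theta_M$ for the resulting parameter set. These are finite-sample forms of Assumptions 1.i and 1.ii of Corneck et al. (2026). We need neither their growth conditions on $M$ and $L$ nor any continuity in time.

The rate that answers our question is

$$
r=\Gamma\sqrt{\frac{\log n}{D}},\qquad
\Gamma=\begin{cases}\max\Big\{1,\ \dfrac{M^2}{\Delta\max(\Delta,B)}\Big\},&B<M,\\[2ex]
\max\Big\{1,\ \sqrt{M/\Delta}\Big\},&B\ge M.\end{cases}\tag{3.1}
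$$

We distinguish two cases, and define auxiliary quantities $q$ and $h$ in each.

* **Coarse clock:** $B<M$. We use $\mathrm{SSE}(B,3)$, which does not require knowledge of $M$. Put $q=\min(1,\Delta/B)^2$ and $h=\min(1,\Delta/M)^2$.
* **Fine clock:** $B$ is a multiple of $M$, or is infinite. We merge the ticks into the $M$ bins and use $\mathrm{SSE}(M,2)$. Put $q=h=\min(1,\Delta/M)$.

In both cases $h\le q$ and $\Gamma=q^{1/2}/h$. The two cases are exhaustive when $M$ and $B$ are powers of two.

Define $\mu_i(t)=n^{-1}\sum_jX_i(t)^\top Y_j$ and $p_i(t)=X_i(t)/\mu_i(t)$, with $p_i(t)=0$ if $\mu_i(t)=0$. For an event $e$ with sender $i_e$ and time $t_e$, put $p_e=p_{i_e}(t_e)$. Sender $i$ emits events at rate $\Delta\mu_i(t)$. Given the collection $\mathcal T$ of all senders and event times, the destinations are independent, with $\mathbb P(J_e=j\mid\mathcal T)=p_e^\top Y_j/n$. Hence

$$
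\bar{\boldsymbol S}:=\mathbb E(\boldsymbol S\mid\mathcal T)=n^{-2}\boldsymbol Y\hat{\boldsymbol H}\boldsymbol Y^\top,\qquad \hat{\boldsymbol H}=\sum_{\{e,e'\}\in\mathcal P}\big(p_ep_{e'}^\top+p_{e'}p_e^\top\big).\tag{3.2}
$$

There is no discretisation bias in (3.2). One might fear that rapid oscillation makes $\hat{\boldsymbol H}$ singular or indefinite on average. The following proposition, proved in Appendix E.1, rules this out.

**Proposition 1** (Signal in the successor matrix). *Under Assumption 1, in both cases, $\mathbb E\hat{\boldsymbol H}\succeq cN\Delta h\,\boldsymbol I_d$.*

### 3.1 Asymptotic consistency

**Theorem 1** (Two-to-infinity norm bound). *Suppose that Assumption 1 holds and $r\le c$. In both cases, with probability at least $1-C(r^2/n+n^{-2})$, there is $\boldsymbol W\in\mathrm{GL}(d)$ such that*

$$
\|\hat{\boldsymbol Y}\boldsymbol W-\boldsymbol Y\|_{2,\infty}\le Cr .
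$$

The proof is in Appendix C. For $\rho=1$, $B=1$ and $M\le NL$, the rate is $(\log n/N)^{1/2}$ and the failure probabilities are summable in $N$. This covers the whole regime of Corneck et al. (2026), who require $M=o(N^{1/2}/\log^4N)$, and gives an eventual almost sure bound there.

The same embedding also traces the normalised trajectories $p_i$, indexed by position in the log instead of by time.

**Corollary 1** (Dynamic positions). *With the probability and the matrix $\boldsymbol W$ of Theorem 1, simultaneously for every run $\mathcal R$ of consecutive outgoing events of any sender,*

$$
\Big\|\boldsymbol W^{-1}\frac1{|\mathcal R|}\sum_{e\in\mathcal R}\hat Y_{J_e}-\frac1{|\mathcal R|}\sum_{e\in\mathcal R}p_e\Big\|\le C\Big(r+\sqrt{\frac{\log n}{|\mathcal R|}}\Big).
$$

### 3.2 Minimax lower bound

SSE ignores longer patterns within words, and it ignores the recipients' logs. The second theorem shows that using them cannot improve the rate.

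**Theorem 2** (Lower bound). *Let $d\ge2$ and $\kappa\ge\kappa_0(d)$. Let $M\ge2$ be a power of two, and let $B$ be a power of two or infinite. Every estimator based on the full logs satisfies*

$$
\sup_{\Theta_M}\ \mathbb P\big\{\operatorname{err}(\hat{\boldsymbol Y},\boldsymbol Y)\ge c\min(1,r)\big\}\ge\tfrac12 .
$$

*If $B<M$, every estimator based on counts satisfies the same inequality with $\min(1,r)$ replaced by $1$. Both statements hold even if the trajectories are $\pi M$-Lipschitz and all intensities lie in $[\rho/2,3\rho/2]$.*

The proof is in Appendix D. Since the loss never exceeds $\kappa$, the two theorems identify the minimax rate as $\min(1,r)$, including its logarithmic factor. For $\rho=1$, fixed $L$ and dyadic $M,B$, they give the following thresholds.

| Data | Uniformly consistent estimation is possible if and only if |
|---|---|
| Counts, $B<M$ | never |
| Logs, $B\le N$, including no timestamps | $M=o(N^{5/4}/\log^{1/4}N)$ |
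| Logs, $N<B<M$ | $M=o(N^{3/4}B^{1/2}/\log^{1/4}N)$ |
| Logs, $B=M/2$ | $M=o(N^{3/2}/\log^{1/2}N)$ |
| Logs, $B\ge M$, including exact timestamps | $M=o(N^2/\log N)$ |

Formula (3.1) has three further consequences. A clock that ticks less often than a sender acts, so that $B\le\Delta$, gives the same rate as no clock. When $M>\Delta$, losing an exact clock raises the factor $\Gamma$ to the fourth power. Passing from $B=M$ to $B=M/2$ already squares it, up to a constant.

## 4 Worked examples

### 4.1 Block structure MIPP-DPG

In the first simulation of Corneck et al. (2026), each dynamic position travels once around a circle with centre $(c_g,c_g)$ and radius $R_g$. All time averages are multiples of $(1,1)$. Without timestamps, the law of the counts therefore depends on $Y_j$ only through the sum of its two coordinates.

The averages over the two halves of $(0,1]$ are $(c_g\pm2R_g/\pi,\ c_g)$, so Assumption 1 holds with $M=2$. By Theorem 1, $\mathrm{SSE}(1,3)$ recovers both dimensions at the rate $(\log N/N)^{1/2}$.

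### 4.2 Rapidly oscillating MIPP-DPG

The following informal calculation explains the exponents, and is not used in the proofs. Let a sender have constant total rate $\Delta$ and a latent coordinate $\sin(\pi Mt+\phi)$ with uniform phase. Suppose that $\varepsilon=\Delta/M$ is small. An event is informative about this dimension only if other events help to predict the coordinate at its time.

With $B=M$, a fraction of order $\varepsilon$ of the events share a bin with another event, and such pairs are strongly correlated. With $B=M/2$, each tick is a whole period, and the events of a two-letter word are uncorrelated. Three events are then needed, which leaves a fraction of order $\varepsilon^2$. With $B=1$, consecutive events are separated by an exponential gap $G$ and have correlation

$$
\mathbb E\cos(\pi MG)=(1+\pi^2/\varepsilon^2)^{-1},
$$

whose square is of order $\varepsilon^4$. The orders $\varepsilon$, $\varepsilon^2$ and $\varepsilon^4$ are the corresponding values of $\Gamma^{-2}$.

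## 5 Conclusion and discussion

We have determined how the accuracy of the static positions in the MIPP-DPG depends on the clock. Order alone gives the optimal rate as long as senders act at least as often as their positions change. Beyond that point, (3.1) gives the cost of each loss of resolution, and one eigendecomposition attains it.

The rates are worst-case over $\Theta_M$, and particular trajectories may be easier. For instance, the jump between $B=M$ and $B=M/2$ is caused by trajectories that average to zero on each tick. Theorem 2 does not cover a single network-wide ordering of the events, which contains more than the nodes' logs. Sharp constants and limit distributions remain open.

## A Prerequisites for Theorems 1 and 2

### A.1 Poisson processes

Let $\Phi$ be a Poisson process with finite intensity measure $\Lambda$. The Mecke formula and the Poincaré inequality (Last and Penrose, 2017, Theorems 4.4 and 18.7) state that

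$$
\mathbb E\sum_{x_1,\dots,x_k\in\Phi\ \text{distinct}}F(x,\Phi)=\int\mathbb EF\big(x,\Phi\cup\{x_1,\dots,x_k\}\big)\,\Lambda^k(dx),
$$

$$
\operatorname{Var}F(\Phi)\le\int\mathbb E\{F(\Phi\cup\{x\})-F(\Phi)\}^2\,\Lambda(dx),
$$

for integrable and square-integrable functionals, respectively.

### A.2 Concentration inequalities

Let $\boldsymbol Z_a$ be independent, centred, symmetric $n\times n$ matrices with $\|\boldsymbol Z_a\|\le b$ and $\|\sum_a\mathbb E\boldsymbol Z_a^2\|\le v$. Bernstein's inequality (Tropp, 2015, Theorem 1.6.2), which includes the scalar case, gives

$$
\mathbb P\Big(\Big\|\sum_a\boldsymbol Z_a\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
$$

Next, let $F$ be a function of $k$ independent variables with values in a Euclidean space. Suppose that changing one variable moves $F$ by at most $b$. The Efron–Stein inequality gives $\mathbb E\|F-\mathbb EF\|\le b\sqrt k$, and McDiarmid's inequality then gives

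$$
\mathbb P\big\{\|F-\mathbb EF\|>b\sqrt k\,(1+x)\big\}\le e^{-2x^2}.\tag{A.1}
$$

### A.3 The Davis–Kahan theorem and Fano's inequality

Let the symmetric matrices $\boldsymbol A,\boldsymbol A'$ have $d$ leading eigenvectors $\boldsymbol U,\boldsymbol U'$. If $\lambda_d(\boldsymbol A')-\lambda_{d+1}(\boldsymbol A)\ge g>0$, then (Davis and Kahan, 1970)

$$
\|\boldsymbol U\boldsymbol U^\top-\boldsymbol U'\boldsymbol U'^\top\|\le\|(\boldsymbol A-\boldsymbol A')\boldsymbol U'\|/g.\tag{A.2}
$$

If $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le a$ for all $k\in[K]$, Fano's inequality states that every test among $\mathbb P_1,\dots,\mathbb P_K$ has average error at least $1-(a+\log2)/\log K$.

## B Key propositions

Non-negativity of the intensities and Assumption 1 give

$$
\kappa^{-1}\|X_i(t)\|^2\le n^{-1}\sum_j\{X_i(t)^\top Y_j\}^2\le\kappa\|X_i(t)\|\mu_i(t).
$$

Consequently $X_i=\mu_ip_i$ everywhere, and

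$$
\mu_i\le\kappa^2,\qquad\|p_i\|\le\kappa^2,\qquad\pi_e(j):=\mathbb P(J_e=j\mid\mathcal T)\le\kappa^3/n.\tag{B.1}
$$

The first proposition concerns the kernel of adjacent events in words with at least three letters.

**Proposition 2** (Sum of squares). *Let $f$ be bounded and measurable on $[0,\theta]$. Put $F(x)=\int_0^xf$ and $G(x)=\int_x^\theta e^{x-u}f(u)\,du$. Then*

$$
Q_\theta(f):=\int_0^\theta\!\!\int_0^\theta\big(e^{-|u-u'|}-e^{-\theta}\big)f(u)f(u')\,du\,du'=\int_0^\theta\big\{(2-e^{-x})G(x)^2+e^{-x}F(x)^2\big\}dx .
$$

*For every Lipschitz $g$ with $g(0)=g(\theta)=0$, we have $(\int fg)^2\le Q_\theta(f)\int(g^2+g'^2)$.*

The next bound involves no condition number. This matters because the non-zero eigenvalues of $\bar{\boldsymbol S}$ can differ by a factor of order $(M/\Delta)^2$.

**Proposition 3** (Row-wise perturbation). *Condition on $\mathcal T$. Suppose that $|\mathcal P|\le n\delta$ with $\delta\ge\log n$, and put $\zeta=(\delta\log n)^{1/2}$ and $\lambda=\lambda_d(\bar{\boldsymbol S})$. If $\lambda\ge C_0\zeta$ for a large enough constant $C_0$, then with probability at least $1-Cn^{-2}$ there is $\boldsymbol W\in\mathrm{GL}(d)$ with $\|\hat{\boldsymbol Y}\boldsymbol W-\boldsymbol Y\|_{2,\infty}\le C\zeta/\lambda$.*

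The last proposition concerns the family used for the lower bound. Let $v_1,\dots,v_d$ be the standard basis of $\mathbb R^d$. Divide $(0,1]$ into *blocks* of length $2/M$, and draw independent uniform signs $\omega_{ib}$ for each sender $i$ and block $b$. Set

$$
f_i(t)=\omega_{ib}\sin(\pi Mt)\ \text{ on block }b,\qquad X_i(t)=v_1+f_i(t)v_2+x_i,\qquad Y_j^0=v_1+z_j .
$$

Here $x_i$ cycles through $0,v_3,\dots,v_d$. For $j\le n/2$, the vector $z_j$ cycles through $0,v_2/2,\dots,v_d/2$, and otherwise $z_j=0$.

Choose $K=\lfloor n/4\rfloor$ disjoint pairs $(a_k^+,a_k^-)$ of destinations with indices above $n/2$. For $\tau\in(0,1/2]$, obtain $\boldsymbol Y^k$ from $\boldsymbol Y^0$ by adding $\pm\tau v_2$ to row $a_k^\pm$. The intensities are

$$
\rho\,\beta_{ij}\{1+y_jf_i(t)\},\qquad\beta_{ij}=1+x_i^\top z_j,\qquad y_j=v_2^\top Y_j^k,\tag{B.2}
$$

because $\beta_{ij}=1$ whenever $y_j\ne0$. They lie in $[\rho/2,3\rho/2]$, and each $X_i$ is $\pi M$-Lipschitz. The bin averages take the values $v_1\pm(2/\pi)v_2+x_i$, which span $\mathbb R^d$ and occur in proportions bounded below. The same is true of the first $n/2$ rows of $\boldsymbol Y^k$. All these parameters therefore belong to $\Theta_M$ for $\kappa\ge\kappa_0(d)$.

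**Proposition 4** (Information in the full logs). *In the setting of Theorem 2, let $\mathbb P_k$ be the law of the full logs under $\boldsymbol Y^k$, averaged over $\omega$. Then $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le C\tau^2D/\Gamma^2$.*

## C Proof of Theorem 1

Consider a word whose expected length is $\theta$. Adding one event changes $|\mathcal P|$ and each entry of $\hat{\boldsymbol H}$ by at most $C$. It changes nothing unless the word already has at least $k_0-1$ letters, which has probability at most $\min(1,\theta)^{k_0-1}\le Cq$. The expected lengths of all words sum to at most $\kappa^2N\Delta$. The Mecke formula and the Poincaré inequality thus give

$$
\mathbb E|\mathcal P|+\operatorname{Var}|\mathcal P|+\mathbb E\|\hat{\boldsymbol H}-\mathbb E\hat{\boldsymbol H}\|_F^2\le CN\Delta q .
$$

Recall that $h\le q$, $N\Delta=nD$ and $r^2=q\log n/(Dh^2)$. By Chebyshev's inequality and Proposition 1, outside an event of probability at most $Cq/(nDh^2)\le Cr^2/n$, we have

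$$
|\mathcal P|\le C_1nDq,\qquad\hat{\boldsymbol H}\succeq c\,nDh\,\boldsymbol I_d ,
$$

where $C_1\ge1$. By (3.2), it follows that $\lambda_d(\bar{\boldsymbol S})\ge cDh$.

Take $\delta=C_1Dq$. Then $\delta\ge Dh^2/q=r^{-2}\log n\ge\log n$, and $\zeta/\lambda\le Cr$. For small enough $r$, Proposition 3 applies and proves the theorem. ∎

**Proof of Corollary 1.** With probability at least $1-Cn^{-2}$ there are at most $Cn^2$ events, and hence at most $Cn^4$ runs. Since $\mathbb E(Y_{J_e}\mid\mathcal T)=\boldsymbol Q_Yp_e$, inequality (A.1) and a union bound give

$$
\Big\|\frac1{|\mathcal R|}\sum_{e\in\mathcal R}(Y_{J_e}-\boldsymbol Q_Yp_e)\Big\|\le C\sqrt{\frac{\log n}{|\mathcal R|}}
$$

for all runs, with probability at least $1-Cn^{-2}$. Theorem 1 gives $\|\boldsymbol W^\top\hat Y_j-Y_j\|\le Cr$ for all $j$. As $\hat{\boldsymbol Y}^\top\hat{\boldsymbol Y}=n\boldsymbol I_d$, it also gives $\|\boldsymbol W^\top\boldsymbol W-\boldsymbol Q_Y\|\le Cr$. The claim follows from $\boldsymbol W^{-1}=(\boldsymbol W^\top\boldsymbol W)^{-1}\boldsymbol W^\top$. ∎

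## D Proof of Theorem 2

We first show that the hypotheses are separated, despite the freedom to choose $\boldsymbol W$. The first $d$ rows of every $\boldsymbol Y^k$ form the same invertible matrix $\boldsymbol A$, which depends only on $d$. Suppose that some $\hat{\boldsymbol Y}$ has loss below $\eta$ for both $\boldsymbol Y^k$ and $\boldsymbol Y^{k'}$, with $k\ne k'$.

The $d+1$ rows of $\hat{\boldsymbol Y}$ indexed by $1,\dots,d,a_k^+$ satisfy a linear relation with coefficients $(\alpha,\gamma)\in\mathbb R^d\times\mathbb R$, normalised so that $\|\alpha\|_1+|\gamma|=1$. This relation is preserved by every $\boldsymbol W$. Therefore

$$
\|\boldsymbol A^\top\alpha+\gamma(v_1+\tau v_2)\|<\eta,\qquad\|\boldsymbol A^\top\alpha+\gamma v_1\|<\eta .
$$

It follows that $|\gamma|<2\eta/\tau$ and $\|\alpha\|_1\le C(\eta+|\gamma|)$. This contradicts the normalisation if $\eta=c\tau$ with $c$ small. An estimator with loss below $c\tau$ thus identifies $k$.

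Now take $\tau=c_1\min(1,r)$. For small enough $c_1$, Proposition 4 gives

$$
\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le Cc_1^2\log n\le\tfrac14\log K .
$$

By Fano's inequality, the loss is at least $c\tau$ with probability at least $1/2$ on average over $k$ and $\omega$. The same then holds for some fixed $k$ and $\omega$.

If $B<M$, every tick is a union of blocks, so each $f_i$ integrates to zero over it. By (B.2), the law of the counts does not depend on $k$. Taking $\tau=1/2$ proves the statement about counts. ∎

## E Proofs of key propositions

### E.1 Proof of Proposition 1

Fix a unit vector $v$. For each sender $i$ and tick, change time to $u=\Delta\int\mu_i$, with the integral taken from the start of the tick. The events of the word become a unit-rate Poisson process on an interval $[0,\theta]$. Let $f(u)$ be the value of $v^\top p_i$ at the corresponding time. Then $|f|\le\kappa^2$, and the integral of $f$ over the image of a time interval $I$ is $\Delta\int_Iv^\top X_i$.

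Two points inserted at $u$ and $u'$ are adjacent with probability $e^{-|u-u'|}$. They are the only points with probability $e^{-\theta}$. By the Mecke formula,

$$
v^\top\mathbb E\hat{\boldsymbol H}v=\sum_{\text{words}}\Big\{Q_\theta(f)+\mathbb I(k_0=2)\,e^{-\theta}\Big(\int_0^\theta f\Big)^2\Big\}.\tag{E.1}
$$

In both cases the estimator uses at most $M$ ticks. The common refinement of ticks and bins therefore has at most $2M$ pieces for each sender. Consider a piece lying in bin $m$, with image $[a,a']$, and define on it

$$
g(u)=v^\top\tilde X_{im}\,\min\Big\{1,\frac{u-a}\eta,\frac{a'-u}\eta\Big\},\qquad\eta=\frac{\Delta}{4\kappa^4M}.
$$

This function is Lipschitz and vanishes at both ends of every word. Replacing the minimum by $1$ changes $\int fg$ by at most $\kappa^3\eta$ on each piece. Hence

$$
\sum_{\text{words}}\int fg\ \ge\ \frac\Delta M\sum_{i,m}(v^\top\tilde X_{im})^2-2NM\kappa^3\eta\ \ge\ \frac{N\Delta}{2\kappa}.
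$$

On each piece $\int g'^2\le2\kappa^2/\eta$, so

$$
\sum_{\text{words}}\int(g^2+g'^2)\le N\Delta\big(\kappa^4+16\kappa^6M^2/\Delta^2\big).
$$

Proposition 2 and the Cauchy–Schwarz inequality over words now give

$$
\sum_{\text{words}}Q_\theta(f)\ge cN\Delta\min(1,\Delta/M)^2 .
$$

This proves the claim for a coarse clock, and for a fine clock with $M\le\Delta$.

For a fine clock with $M>\Delta$, every word has $\theta\le\kappa^2$. The second terms in (E.1) then sum to at least

$$
e^{-\kappa^2}\frac{\Delta^2}{M^2}\sum_{i,m}(v^\top\tilde X_{im})^2\ge c\,\frac{N\Delta^2}{M},
$$

and the first terms are non-negative. ∎

### E.2 Proof of Proposition 2

Expand the squares. For $u\le u'$, the resulting symmetric kernel is

$$
\int_0^u(2-e^{-x})e^{2x-u-u'}dx+\int_{u'}^\theta e^{-x}dx=(e^{u-u'}-e^{-u'})+(e^{-u'}-e^{-\theta}).
$$

This proves the identity, and shows that $Q_\theta(f)\ge\int G^2$.

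Since $f=G-G'$ almost everywhere, integration by parts gives $\int fg=\int G(g+g')$. The boundary conditions also give $\int(g+g')^2=\int(g^2+g'^2)$. The inequality follows from Cauchy–Schwarz. ∎

### E.3 Proof of Proposition 3

All probabilities are conditional on $\mathcal T$. We consider only events belonging to a pair in $\mathcal P$, of which there are at most $2n\delta$. The pairs form disjoint paths, so they split into two matchings. Terms indexed by one matching are independent. Put $\boldsymbol E=\boldsymbol S-\bar{\boldsymbol S}$.

**Spectral norm.** A summand $\boldsymbol Z=\mathbf 1_a\mathbf 1_b^\top+\mathbf 1_b\mathbf 1_a^\top$ satisfies $\|\boldsymbol Z\|\le2$ and $\boldsymbol Z^2\preceq2(\mathbf 1_a\mathbf 1_a^\top+\mathbf 1_b\mathbf 1_b^\top)$. By (B.1), $\mathbb E\boldsymbol Z^2\preceq4\kappa^3n^{-1}\boldsymbol I$. Apply Bernstein's inequality to each matching, noting that $\log n\le\zeta$. With probability at least $1-Cn^{-4}$,

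$$
\|\boldsymbol E\|\le C\zeta.\tag{E.2}
$$

**Averaging over the neighbours of one destination.** Fix $j$. Let $A_j=\{e:J_e=j\}$, and let $\partial_j$ be the set of events outside $A_j$ that are paired with an event in $A_j$. By Bernstein's inequality, $|\partial_j|\le2|A_j|\le C\delta$ with probability at least $1-n^{-4}$.

Let $\mathcal G_j$ be generated by $A_j$ and the destinations of all events outside $\partial_j$. Define

$$
\boldsymbol S^{(j)}=\mathbb E(\boldsymbol S\mid\mathcal G_j),\qquad\boldsymbol R^{(j)}=\boldsymbol S-\boldsymbol S^{(j)},
$$

and let $\boldsymbol U^{(j)}$ contain the $d$ leading eigenvectors of $\boldsymbol S^{(j)}$.

Given $\mathcal G_j$, the destinations in $\partial_j$ are independent. For any $\mathcal G_j$-measurable matrix $\boldsymbol V$, changing one of them moves $\boldsymbol S\boldsymbol V$ by at most $8\|\boldsymbol V\|_{2,\infty}$ in Frobenius norm. Apply (A.1) with $\boldsymbol V=\boldsymbol I$ and with $\boldsymbol V=\boldsymbol U^{(j)}$. With probability at least $1-Cn^{-4}$,

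$$
\|\boldsymbol R^{(j)}\|\le C\zeta,\qquad\|\boldsymbol R^{(j)}\boldsymbol U^{(j)}\|\le C\zeta\|\boldsymbol U^{(j)}\|_{2,\infty}.\tag{E.3}
$$

For $j'\ne j$, summing over both orientations of each pair gives

$$
S^{(j)}_{jj'}=\sum_{(e,e')}\mathbb I(J_e=j,\ J_{e'}\ne j)\,\frac{\pi_{e'}(j')}{1-\pi_{e'}(j)} .
$$

This has mean $\bar S_{jj'}$ and splits into four sums of at most $n\delta$ independent terms. Each term is at most $C/n$, and is non-zero with probability at most $C/n$. Bernstein's inequality gives $|S^{(j)}_{jj'}-\bar S_{jj'}|\le C\zeta/n$ with probability at least $1-Cn^{-4}$. The diagonal entry $S^{(j)}_{jj}=S_{jj}$ is controlled by (E.2). Therefore

$$
\sum_{j'}|S^{(j)}_{jj'}-\bar S_{jj'}|\le C\zeta.\tag{E.4}
$$

By a union bound, (E.2)–(E.4) hold for all $j$ with probability at least $1-Cn^{-2}$. We work on this event.

**One row of $\boldsymbol E\hat{\boldsymbol U}$.** Put $\alpha=\|\hat{\boldsymbol U}\|_{2,\infty}$. Let $\hat{\boldsymbol P}$, $\boldsymbol P^{(j)}$ and $\boldsymbol P$ be the orthogonal projectors onto the column spaces of $\hat{\boldsymbol U}$, $\boldsymbol U^{(j)}$ and $\boldsymbol Y$. A projector has the same two-to-infinity norm as an orthonormal basis of its range.

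The matrix $\bar{\boldsymbol S}$ has rank $d$. For large $C_0$, Weyl's inequality gives $\lambda_d(\boldsymbol S),\lambda_d(\boldsymbol S^{(j)})\ge\lambda/2$ and $\lambda_{d+1}(\boldsymbol S)\le\lambda/4$. By (A.2) and (E.3),

$$
\|\hat{\boldsymbol P}-\boldsymbol P^{(j)}\|\le C(\zeta/\lambda)\|\boldsymbol U^{(j)}\|_{2,\infty}.
$$

Since $\|\boldsymbol U^{(j)}\|_{2,\infty}\le\alpha+\|\hat{\boldsymbol P}-\boldsymbol P^{(j)}\|$, we obtain $\|\boldsymbol U^{(j)}\|_{2,\infty}\le2\alpha$. It follows that

$$
\|\boldsymbol R^{(j)}\hat{\boldsymbol U}\|\le\|\boldsymbol R^{(j)}\boldsymbol U^{(j)}\|+\|\boldsymbol R^{(j)}\|\,\|\hat{\boldsymbol P}-\boldsymbol P^{(j)}\|\le C\zeta\alpha .
$$

Write $\boldsymbol E=\boldsymbol R^{(j)}+(\boldsymbol S^{(j)}-\bar{\boldsymbol S})$ and use (E.4) for row $j$. As $j$ was arbitrary, $\|\boldsymbol E\hat{\boldsymbol U}\|_{2,\infty}\le C\zeta\alpha$.

**Alignment.** Let $\hat{\boldsymbol\Sigma}$ be the diagonal matrix of the $d$ leading eigenvalues of $\boldsymbol S$. Since $(\boldsymbol I-\boldsymbol P)\bar{\boldsymbol S}=0$,

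$$
(\boldsymbol I-\boldsymbol P)\hat{\boldsymbol U}=(\boldsymbol I-\boldsymbol P)\boldsymbol E\hat{\boldsymbol U}\hat{\boldsymbol\Sigma}^{-1}.\tag{E.5}
$$

Assumption 1 gives $\|\boldsymbol P\|_{2,\infty}\le Cn^{-1/2}$. Hence

$$
\|(\boldsymbol I-\boldsymbol P)\hat{\boldsymbol U}\|_{2,\infty}\le C(\zeta/\lambda)(\alpha+n^{-1/2}).
$$

Also $\alpha\le\|\boldsymbol P\|_{2,\infty}+\|(\boldsymbol I-\boldsymbol P)\hat{\boldsymbol U}\|_{2,\infty}$, so $\alpha\le Cn^{-1/2}$ for large $C_0$.

By (E.2) and (E.5), $\|(\boldsymbol I-\boldsymbol P)\hat{\boldsymbol U}\|\le1/2$. The singular values of $\boldsymbol P\hat{\boldsymbol U}$ are thus at least $1/2$, and its columns span those of $\boldsymbol Y$. There is therefore $\boldsymbol W\in\mathrm{GL}(d)$ with $n^{1/2}\boldsymbol P\hat{\boldsymbol U}\boldsymbol W=\boldsymbol Y$ and $\|\boldsymbol W\|\le2\kappa$. Finally,

$$
\|\hat{\boldsymbol Y}\boldsymbol W-\boldsymbol Y\|_{2,\infty}=n^{1/2}\|(\boldsymbol I-\boldsymbol P)\hat{\boldsymbol U}\boldsymbol W\|_{2,\infty}\le C\zeta/\lambda .\qquad\blacksquare
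$$

### E.4 Proof of Proposition 4

**Reduction to a prediction problem.** Merge $a_k^+$ and $a_k^-$ into a single destination $*$. Call the resulting process $\Phi$, and number its events in a uniformly random order. Each sender sends to $*$ at the constant rate $2\rho$, so $(\omega,\Phi)$ has the same law under both hypotheses.

Let $\Phi_*$ be the set of events sent to $*$. For $e\in\Phi_*$, let $s_e=\pm1$ indicate its true destination, and put $\sigma_e=f_{i_e}(t_e)$. Given $(\omega,\Phi)$, the signs $s_e$ are independent. They have mean $0$ under $\boldsymbol Y^0$ and mean $\tau\sigma_e$ under $\boldsymbol Y^k$.

Say that an event *touches* its sender and its recipient, where an event in $\Phi_*$ touches both $\nu(a_k^+)$ and $\nu(a_k^-)$. Two events are *linked* if they touch a common node. Let $\mathcal D$ record the sender, merged destination and tick of every event, and the order of every linked pair. The full logs are a function of $(\mathcal D,s)$.

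A sign with mean $a$ has divergence at most $a^2$ from a uniform sign. By data processing, the chain rule and Jensen's inequality,

$$
\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le\mathbb E\sum_{e\in\Phi_*}\{\mathbb E(s_e\mid\mathcal D,s_{<e})\}^2\le\tau^2V,\qquad V=\mathbb E\sum_{e\in\Phi_*}\{\mathbb E(\sigma_e\mid\mathcal H_e)\}^2 .
$$

Expectations are under $\boldsymbol Y^k$, and $s_{-e}$ denotes all the signs except $s_e$. We may choose any $\sigma$-fields $\mathcal H_e$ that contain $(\mathcal D,s_{-e})$ and are determined by $(\Phi,s_{-e})$. It remains to prove that $V\le CD/\Gamma^2$.

Put $\varepsilon=\Delta/M$. We always have $V\le\mathbb E|\Phi_*|=2D$, which suffices if $\varepsilon\ge1$. Assume from now on that $\varepsilon<1$.

Each $f_i$ integrates to zero, so the total masses of the intensities (B.2) do not depend on $\omega$. Condition on the number of events, their senders, their merged destinations and $s_{-e}$. The joint density of $\omega$ and the event times, relative to the uniform law, is then proportional to

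$$
\prod_{e'\ne e}\{1+y_{J_{e'}}f_{i_{e'}}(t_{e'})\}.\tag{E.6}
$$

**Fine clock.** Let $\mathcal H_e$ be generated by $(\Phi,s_{-e})$. If the sender of $e$ has no other event in the same block, the relevant sign $\omega_{ib}$ does not occur in (E.6). In that case $\mathbb E(\sigma_e\mid\mathcal H_e)=0$. The Mecke formula gives $V\le CD\varepsilon$, as required.

**Coarse clock: the information revealed.** Let $w_*$ be the largest power of two not exceeding $\min\{1/\varepsilon,M/(2B)\}$. For $w=1,2,4,\dots,w_*$, let $I_w$ be the dyadic interval of $w$ blocks that contains $t_e$. It lies within one tick. Let $\mathcal K_w$ be the connected component of $e$ in the graph of links among the events in $I_w$. These components increase with $w$.

If $|\mathcal K_1|\ge6$, we reveal all of $\Phi$ and use $|\sigma_e|\le1$. Otherwise, let $w\le w_*$ be the largest scale with $|\mathcal K_w|\le5$. In addition to $(\mathcal D,s_{-e})$, let $\mathcal H_e$ reveal:

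* the scale $w$, the interval $I_w$ and the set $\mathcal K_w$;
* the order of the events in $\mathcal K_w$;
* the exact times of all events outside $\mathcal K_w$.

The revealed information is unchanged if the events of $\mathcal K_w$ are moved within $I_w$ while keeping their order. Indeed, any other event linked to one of them lies outside $I_w$, so $\mathcal D$ is unchanged. The components at all scales at least $w$ are also unchanged, and these determine $w$. Thus the unrevealed times range over the entire ordered simplex in $I_w$.

Every event in $I_w$ that shares a sender with an event of $\mathcal K_w$ belongs to $\mathcal K_w$. The factors of (E.6) indexed outside $\mathcal K_w$ therefore involve none of the signs $\omega_{ib}$ of these senders within $I_w$. Those factors cancel, leaving

$$
\mathbb E(\sigma_e\mid\mathcal H_e)=\frac{\mathbb E^0(\sigma_eZ)}{\mathbb E^0Z},\qquad Z=\prod_{e'\in\mathcal K_w\setminus\{e\}}\{1+y_{J_{e'}}f_{i_{e'}}(t_{e'})\}.
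$$

Under $\mathbb E^0$, the times are the order statistics of $|\mathcal K_w|$ uniform points in $I_w$, and $\omega$ is uniform and independent of them. Note that $2^{-4}\le Z\le(3/2)^4$.

**Coarse clock: cancellation.** Under $\mathbb E^0$, condition on the block of each event in $\mathcal K_w$. The numerator factorises over blocks. We claim that the factor from the block of $e$ vanishes if that block holds at most two of these events.

If $e$ is alone, or shares the block with one event from another sender, the factor vanishes by symmetry of $\omega$. If it shares the block with one event $e'$ from the same sender, the factor equals

$$
y_{J_{e'}}\,\mathbb E^0\{\sin(\pi Mt_e)\sin(\pi Mt_{e'})\}.
$$

The product is symmetric in the two times, so they may be treated as independent uniform points in the block. Its expectation is zero, which proves the claim.

Some block holds three of the events with probability at most $\binom53w^{-2}$. Hence

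$$
|\mathbb E(\sigma_e\mid\mathcal H_e)|\le Cw^{-2}\,\mathbb I(|\mathcal K_w|\ge3).\tag{E.7}
$$

**Coarse clock: summing over scales.** Given $\omega$, the Mecke formula lets us treat $e$ as an extra point inserted into $\Phi$, with total weight $2D$. Events touching a given node occur at rate at most $\tfrac32\Delta+\tfrac32\Delta+2D\le5\Delta$. Each event touches at most three nodes, and $I_w$ has length $2w/M$.

If $|\mathcal K_w|\ge l+1$, there is a sequence of $l$ distinct other events in $I_w$, each linked to $e$ or to an earlier member. Bounding the expected number of such sequences by the Mecke formula gives

$$
\mathbb P(|\mathcal K_w|\ge l+1)\le l!\,(30w\varepsilon)^l .
$$

A scale $w<w_*$ is selected only if $|\mathcal K_{2w}|\ge6$. Together with (E.7), this yields

$$
V\le CD\Big\{\varepsilon^5+\sum_{w<w_*}w^{-4}(w\varepsilon)^5+w_*^{-4}(w_*\varepsilon)^2\Big\}\le CD\big(\varepsilon^5w_*+\varepsilon^2w_*^{-2}\big),
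$$

where the sum is over powers of two. Finally, $\varepsilon w_*\le1$ and $1/w_*\le4\max(\Delta,B)/M$, so

$$
V\le CD\,\frac{\Delta^2\max(\Delta,B)^2}{M^4}=\frac{CD}{\Gamma^2}.\qquad\blacksquare
$$
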